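\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Vp}{\mathcal{V}_{+}}

\begin{document}
\title{Exact asymptotics and a persistent random phase in event-triggered consensus with edge-based additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies the event-triggered consensus scheme of Liang, Ding and Liu for single integrators on a digraph with a spanning tree and white noise on every edge. For a gain $a(t)$ of order $t^{-\gamma}$, $1/2<\gamma<1$, and the threshold $\sqrt{a(t)}$, they bounded the $p$-th moment of the consensus error by $O(t^{-p\gamma/2})$. First, we show that a nonincreasing gain and threshold give consensus from every initial state if and only if both tend to zero and the gain is not integrable. Then, for thresholds proportional to $\sqrt{a}$ and a class of smooth gains containing $c(t+t_0)^{-\gamma}$, $0<\gamma<1$, we determine the limit law of the normalized error, the limits of all its moments, and the almost sure growth of the number of events. They are governed by a random phase, the limiting offset between the agents' samples. For $\gamma=1$ and $c$ above a spectral bound, the phase disappears and the rate $t^{-p/2}$ is attained with $O(\log t)$ events. For Gaussian initial states, no scheme using only relative information has a better rate, or makes its samples agree at this rate with a smaller order of events. Further, for $\gamma=2/3$ the phase rules out differential privacy of any agent that both receives and transmits. Finally, a solvable example shows that the limiting error constant can depend on the initial state.
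\end{abstract}

\section{Introduction}
Distributed consensus of multi-agent systems (MASs) underlies formation control, sensor fusion and energy management. The exchanged signals are often noisy, because the channels are imperfect or because noise is injected to hide private data, and one wishes to refresh them as seldom as possible. In \cite{LDL}, Liang, Ding and Liu combined these features. Each edge carries its own white noise, the agents use a decreasing gain $a(t)$, and an agent refreshes its transmitted sample when its state has moved by $\sqrt{a(t)}$. Their main theorem gives consensus in every moment when $t^\gamma a(t)$ has a positive limit with $1/2<\gamma<1$, and its proof yields the bound $O(t^{-p\gamma/2})$. They also show that the inter-event times are almost surely (a.s.) bounded away from zero.

Related work falls into three groups. The first treats noisy consensus without triggering. Necessary and sufficient gain conditions were studied in \cite{LZ09,ZLZ}, convergence rates in \cite{TL15}, and asymptotic normality in \cite{HM08}. In \cite{Chen17}, $1/t$ is shown to be the best mean square rate over all gains of the discrete-time linear protocol. In \cite{Yin13}, the iterate averaging of \cite{PJ92} is applied to consensus. The second group treats event-based sampling. Threshold sampling of Brownian motion goes back to \cite{AB02}, and \cite{Meister} analyzes a network that is reset to consensus at every event. In \cite{He22}, error and communication rates are bounded for a distributed estimator with decaying thresholds. In \cite{CDF11}, limit cycles are found in noiseless consensus with a hysteretic quantizer. The third group establishes differential privacy of discrete-time schemes \cite{Nozari17,Gao19,Wang26}.

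These results leave open what triggering does to the limiting behavior. In \cite{LDL} the sampling error has the same order as the effect of the noise, so it cannot be neglected as in a central limit theorem. Our starting point is that a sample always jumps by exactly one threshold when the threshold is continuous. The offsets between the samples, taken modulo the threshold, therefore change only because the threshold shrinks. We call these offsets the \emph{phase} and show that, for smooth power gains with $\gamma<1$, they freeze at a random value.

For digraphs with a spanning tree, we obtain the following results.

1) We characterize the nonincreasing gains and thresholds that give consensus, and we show that the bound of \cite{LDL} has the exact order for every gain admitted there (Theorem \ref{th1}).

2) For thresholds $\kappa\sqrt a$ and the smooth gains of Assumption \ref{as3}, we replace that bound by a limit theorem with exact constants (Theorem \ref{th2}). This is our main result. It yields a strong law for the number of events (Theorem \ref{th4}). The underlying identity also shows that the scheme is not differentially private for the power gain with $\gamma=2/3$ (Corollary \ref{priv}).

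3) With the gain $c/(t+t_0)$ and $c$ large enough, the scheme attains the best rate of the untriggered protocol with $O(\log t)$ events. Both orders are optimal among schemes using relative information, in the sense of Theorem \ref{th3} and Corollary \ref{count}.

Section \ref{Pro} fixes the model, and Section \ref{Main} states and proves the results. Section \ref{Ex} solves a two-agent example, and Section \ref{Con} lists what remains open. Two auxiliary lemmas are proved in the Appendix.

{\bf Notations:} $\mathbf 1$ is the all-ones vector, $\mathbf e_i$ is the $i$-th coordinate vector and $\|\cdot\|$ is the Euclidean or operator norm. For a measure $\pi$ we write $\pi(f)=\int f\,d\pi$. The relation $f_1\asymp f_2$ means $f_1=O(f_2)$ and $f_2=O(f_1)$ as $t\to\infty$. The positive constants $C$ and $c_0$ are deterministic, do not depend on time, and may change from line to line.

\section{Problem Statement}\label{Pro}
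We use the model of \cite{LDL}. There are $N\ge2$ agents on a digraph $\mathcal G=(\mathcal V,\mathcal E)$ without loops. The weight $a_{ij}$ is positive if $(j,i)\in\mathcal E$, that is, if $i$ listens to $j$, and is zero otherwise. The Laplacian $\cL=[l_{ij}]$ is given by $(\cL z)_i=\sum_ja_{ij}(z_i-z_j)$. Agent $i$ has the scalar dynamics
\begin{equation}\label{sys}
\dot x_i(t)=u_i(t),
\end{equation}
and $x(0)$ is deterministic unless stated otherwise. Our aim is to find the exact long-time behavior of the differences $x_i-x_j$ and of the number of events.

\begin{assumption}\label{as1}
\rm $\mathcal G$ has a directed spanning tree.
\end{assumption}

\begin{lemma}[\cite{RB05}]\label{lem1}
Under Assumption \ref{as1}, the eigenvalue $0$ of $\cL$ is simple and the others lie in the open right half-plane. In particular, there is $r$ with $r^T\cL=0$ and $r^T\mathbf 1=1$.
\end{lemma}

Let $\Vp$ be the set of agents that have an in-neighbor. At most one agent lies outside $\Vp$, and if there is one we label it $1$. Put
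\[
H=\{z\in\mathbb R^N:z_1=0\},\qquad Q=I-\mathbf 1\mathbf e_1^T,\qquad M=Q\cL|_H .
\]
Then $Q\cL=MQ$. Since $H\cong\mathbb R^N/\mathbb R\mathbf 1$, the eigenvalues of $M$ are the nonzero eigenvalues of $\cL$. Let $\lambda>0$ be their smallest real part. The consensus error is $\delta=Qx$, so $\delta_i=x_i-x_1$.

\section{Main Results}\label{Main}
\subsection{Controller design}
Let $t_{0,i}=0$ and $\tilde x_i(t)=x_i(t_{k,i})$ on $[t_{k,i},t_{k+1,i})$. We keep the control law of \cite{LDL},
\begin{equation}\label{ui}
u_i=a(t)\sum_ja_{ij}(\tilde y_{ji}-\tilde x_i),\qquad \tilde y_{ji}=\tilde x_j+\sigma_{ji}\dot w_{ji},
\end{equation}
where $\sigma_{ji}>0$ and the $w_{ji}$ are independent standard Brownian motions. We allow a general threshold $h$:
\begin{equation}\label{trig}
t_{k+1,i}=\inf\{t>t_{k,i}:|x_i(t)-x_i(t_{k,i})|\ge h(t)\}.
\end{equation}
The rule of \cite{LDL} is $h=\sqrt a$. Write $n_i(t)$ for the number of events of agent $i$ in $(0,t]$, and $A(t)=\int_0^ta(s)ds$.

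\begin{assumption}\label{as2}
\rm $a$ and $h$ are positive, nonincreasing and right-continuous on $[0,\infty)$.
\end{assumption}

Let $s_i=(\sum_ja_{ij}^2\sigma_{ji}^2)^{1/2}$ and $S={\rm diag}(s_i)$, so that $s_i>0$ exactly for $i\in\Vp$. There is a standard Brownian motion $w$ in $\mathbb R^N$ with $s_iw_i=\sum_ja_{ij}\sigma_{ji}w_{ji}$, and
\begin{equation}\label{loop}
dx=-a\cL\tilde x\,dt+aS\,dw,\qquad |\tilde x_i-x_i|\le h .
\end{equation}
The solution is constructed event by event, for every continuous noise path. By Gronwall's inequality, $x$ is bounded and uniformly continuous on any bounded interval on which it is defined. Each event before time $T$ requires a displacement of at least $h(T)$. Hence events do not accumulate, and the solution exists for all $t$.

The exact constants require more regularity.

\begin{assumption}\label{as3}
\rm $h=\kappa\sqrt a$ with $\kappa>0$, and $1/a$ is positive, continuously differentiable, concave and unbounded. With $g=\frac12\frac{d}{dt}(1/a)$ and $\bar g=\lim_{t\to\infty}g$, either
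\[
\text{(I)}\quad\int_0^\infty g^2a\,dt<\infty,\qquad\text{or}\qquad\text{(II)}\quad 0<\bar g<\lambda .
\]
\end{assumption}

\begin{remark}
Under Assumption \ref{as3}, $g$ is positive and nonincreasing, and $A(\infty)=\infty$. Thus $\bar g=0$ in case (I). The \emph{power gain} $a(t)=c(t+t_0)^{-\gamma}$, $c,t_0>0$, belongs to case (I) if $0<\gamma<1$, and to case (II) if $\gamma=1$ and $2c\lambda>1$.
\end{remark}

Under Assumption \ref{as3} we introduce the clock $\tau=A(t)$ and the normalized variables
\[
q=Q\tilde x/h,\qquad v=(x-\tilde x)/h,\qquad \xi=\delta/h=q+Qv,\qquad Z=(q,v).
\]
These variables, the function $g$ and the noise filtration $\cF$ will be indexed by $\tau$. Then $g=-d\log h/d\tau$, and $B(\tau)=\int_0^t\sqrt a\,dw$ is a standard Brownian motion. Let $D={\rm diag}(D_i)=S/\kappa$. Let $J_i$ start at $0$ and jump by $\pm1$ whenever $v_i$ reaches $\pm1$. From \eqref{loop},
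\begin{align}
dq&=gq\,d\tau+Q\,dJ,\qquad dv=(gv-\cL q)\,d\tau+D\,dB-dJ,\label{qv}\\
d\xi&=(g\xi-Mq)\,d\tau+QD\,dB.\label{xi}
\end{align}
Here $|v_i|<1$, and $v_i=0$ if $i\notin\Vp$.

The \emph{frozen system} is \eqref{qv} with $g$ replaced by $\bar g$. It is constructed pathwise in the same way and is a time-homogeneous Markov process. Denote its semigroup by $P_T$. In case (I) it conserves the class $[q]$ of $q$ in the torus
\[
\mathbb T=H/(H\cap\mathbb Z^N),
\]
and this class is the phase. In case (II) we let $\mathbb T$ be a single point. A \emph{test function} is a continuous function on $H\times[-1,1]^N$ of at most polynomial growth. The next two lemmas hold under Assumptions \ref{as1} and \ref{as3}.

\begin{lemma}\label{mom}
There is $\mu>0$ such that, for all $p\ge1$ and $\tau,u\ge0$,
\begin{equation}\label{momeq}
\E\big[\|\xi(\tau+u)\|^p\mid\cF_\tau\big]\le C_p\big(1+e^{-\mu u}\|\xi(\tau)\|^p\big).
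\end{equation}
The same bound holds for the frozen system, with constants independent of the initial state. Moreover, $\|\xi(\tau)\|=O(\sqrt{\log\tau})$ a.s.
\end{lemma}

\begin{lemma}\label{erg}
For each $\theta\in\mathbb T$, the frozen system has a unique invariant probability measure $\pi_\theta$ on $\{[q]=\theta\}$. For bounded measurable $f$ and every state $(q,v)$,
\begin{equation}\label{ergeq}
|P_Tf(q,v)-\pi_{[q]}(f)|\le C\|f\|_\infty(1+\|q\|^2)e^{-c_0T}.
\end{equation}
Each moment of $\pi_\theta$ is bounded in $\theta$, and $\theta\mapsto\pi_\theta(f)$ is continuous for every test function $f$. From every state, each $i\in\Vp$ has a jump with positive probability.
\end{lemma}

\subsection{Convergence analysis}
We first determine when consensus holds and at what order.

\begin{theorem}\label{th1}
Apply \eqref{ui}--\eqref{trig} to \eqref{sys} under Assumptions \ref{as1} and \ref{as2}.

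(a) The following are equivalent:
\begin{itemize}
\item[(i)] $\E\|\delta(t)\|^p\to0$ for every $p\ge1$ and every $x(0)$;
\item[(ii)] $\delta(t)\to0$ in probability for every $x(0)$;
\item[(iii)] $A(\infty)=\infty$, $a(t)\to0$ and $h(t)\to0$.
\end{itemize}

(b) Suppose that $h=O(\sqrt a)$ and that, for some $\mu\in(0,\lambda)$,
\begin{equation}\label{slow}
a(s)\le Ce^{2\mu(A(t)-A(s))}a(t),\qquad 0\le s\le t.
\end{equation}
Then $\E|x_i(t)-x_j(t)|^p\asymp a(t)^{p/2}$ for all $i\ne j$ and $p\ge1$.
\end{theorem}

{\bf Proof}. Let $K(t,s)=e^{-M(A(t)-A(s))}$. By \eqref{loop}, $\delta=G+R$, where
\begin{equation}\label{dec}
G(t)=K(t,0)\delta(0)+\int_0^tK(t,s)aQS\,dw,\qquad R(t)=\int_0^tK(t,s)aMQ(x-\tilde x)\,ds .
\end{equation}
The vector $G(t)$ is Gaussian. For any $\mu'\in(0,\lambda)$ we have $\|K(t,s)\|\le Ce^{-\mu'(A(t)-A(s))}$, and hence
\begin{equation}\label{up}
\|R(t)\|\le C\int_0^te^{-\mu'(A(t)-A(s))}h\,dA,\qquad
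{\rm tr\,Cov}\,G(t)\le C\int_0^te^{-2\mu'(A(t)-A(s))}a\,dA .
\end{equation}
Since $QS$ maps onto $H$, we also have, for $i\ne j$ and $t\ge1$,
\begin{equation}\label{low}
{\rm Var}(G_i(t)-G_j(t))\ge c_0\int_0^te^{-2\|M\|(A(t)-A(s))}a\,dA\ge c_0\,a(t).
\end{equation}

Under the hypotheses of (b), take $\mu'>\mu$. Then $\|R(t)\|\le C\sqrt{a(t)}$ surely, and the mean and standard deviation of $G(t)$ are $O(\sqrt{a(t)})$. This gives the upper bound. By \eqref{low}, $|G_i-G_j|$ exceeds any fixed multiple of $\sqrt a$ with probability bounded away from zero. This gives the lower bound.

In (a), \eqref{up} shows that (iii) implies (i), and (i) clearly implies (ii). Assume (ii). If $A(\infty)<\infty$ or $a\not\to0$, the integral in \eqref{low} stays bounded away from zero. Since $\|R\|\le Ch(0)$, so does $\PP\{\|\delta(t)\|\ge1\}$. Hence $A(\infty)=\infty$ and $a\to0$.

It remains to exclude $h\downarrow h_\infty>0$. Take $x(0)=\frac12h_\infty\mathbf e_2$, and let $\psi(t)$ be the distance from $(\tilde x_2(t)-\tilde x_1(t))/h(t)$ to $\mathbb Z$. A jump of $\tilde x_i$ at time $s$ has modulus between $h(s)$ and $h(s-)$. After division by $h(s)$, it differs from $\pm1$ by at most $h(0)(1/h(s)-1/h(s-))$. Therefore
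\begin{equation}\label{psi}
\sup_{t\ge T}|\psi(t)-\psi(T)|\le\int_{(T,\infty)}\big(|\delta_2(s)|+4h(0)\big)\,d(1/h)(s).
\end{equation}
Let $\Omega_T$ be the event that no agent triggers in $(0,T]$. Before the first event, the drift in \eqref{loop} amounts to adding a constant drift to $w$. Thus $\PP(\Omega_T)>0$ by the Cameron--Martin theorem. On $\Omega_T$ we have $\psi(T)=h_\infty/(2h(T))$ and $\|\delta(T)\|\le C$. Restarting \eqref{dec} at $T$ gives $\E[\|\delta(s)\|\mid\Omega_T]\le C$ for $s\ge T$, with $C$ independent of $T$. So the conditional expectation of \eqref{psi} given $\Omega_T$ tends to $0$ as $T\to\infty$. For some $T$, the event $\Omega^*=\{\inf_{t\ge T}\psi(t)\ge1/4\}$ therefore has positive probability. On this event, $\|MQ\tilde x(t)\|\ge c_0$ for all $t\ge T$.

Consider the window $W=\{t:\tau\le A(t)\le\tau+1\}$ as $\tau\to\infty$. The oscillation of $\int aS\,dw$ over $W$ tends to $0$ in probability, because $\int_Wa^2dt\to0$. By Gronwall's inequality, $\sup_W\|\cL\tilde x\|$ is bounded in probability. Consecutive events of an agent require a displacement of at least $h_\infty$, so the number of events in $W$ is bounded in probability too. Choose $m$ such that, for large $\tau$, this number is less than $m$ with probability at least $1-\PP(\Omega^*)/2$. Split $W$ into $m$ cells of equal $A$-length. With probability at least $\PP(\Omega^*)/2$, the event $\Omega^*$ occurs and some cell has no event in its interior. The drift moves $\delta$ by at least $c_0/m$ across that cell. This contradicts the convergence of $\delta$ to $0$ in probability at the $m+1$ endpoints. $\hfill\blacksquare$

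\begin{remark}
Suppose $t^\gamma a(t)\to c>0$ with $0<\gamma\le1$. Then $a(s)/a(t)\le C(\frac{1+t}{1+s})^\gamma$, and $A(t)-A(s)\ge k\log\frac{1+t}{1+s}-C_k$ for each $k<\lim ta(t)$. So \eqref{slow} holds if $\gamma<1$, or if $\gamma=1$ and $2c\lambda>1$. In particular, Theorem \ref{th1} contains \cite[Theorem 1]{LDL}. Assumption \ref{as3} also implies \eqref{slow}, since $a(s)/a(t)=\exp(2\int_{A(s)}^{A(t)}g\,d\tau)$. The conditions on $a$ in (iii) are those known without triggering \cite{ZLZ}.
\end{remark}

We now turn to the main result.

\begin{theorem}\label{th2}
Under Assumptions \ref{as1} and \ref{as3}, $[q(\tau)]$ converges a.s. to a random point $\Phi\in\mathbb T$. For every test function $f$, as $\tau\to\infty$,
\begin{equation}\label{lim}
\E f(Z(\tau))\to\E\,\pi_\Phi(f),\qquad\frac1\tau\int_0^\tau f(Z(u))\,du\to\pi_\Phi(f)\quad\text{a.s.}
\end{equation}
In particular, the law of $\delta(t)/\sqrt{a(t)}$ converges to that of $\kappa\xi$ under the mixture $\E\,\pi_\Phi$, and for $i\ne j$ and $p\ge1$,
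\begin{equation}\label{const}
\lim_{t\to\infty}\frac{\E|x_i(t)-x_j(t)|^p}{a(t)^{p/2}}=\kappa^p\,\E\,\pi_\Phi(|\xi_i-\xi_j|^p)\in(0,\infty).
\end{equation}
In case (I), the law of $\Phi$ has no atoms. In case (II), all these limits are deterministic and independent of $x(0)$.
\end{theorem}

{\bf Proof}. \emph{Step 1: convergence of the phase.} Only case (I) needs a proof. Put $\phi(\tau)=q(0)+\int_0^\tau gq\,du$. By \eqref{qv}, $q=\phi+QJ$, so $[q]=[\phi]$. Since $h\to0$, we have $\int_0^\infty g\,d\tau=\infty$, and a bound on $q$ alone does not give convergence. However, \eqref{xi} and the product rule give the identity
\begin{equation}\label{key}
d(M\phi+g\xi)=\xi\,(dg+g^2d\tau)+gQD\,dB .
\end{equation}
The function $g$ is monotone and square integrable in $\tau$, and $\sup_\tau\E\|\xi\|<\infty$. So the integrals of both terms on the right converge a.s. Also $g=o(\tau^{-1/2})$, whence $g\xi\to0$ a.s. by Lemma \ref{mom}. Thus $\phi$ has an a.s. limit, and $\Phi=[\phi(\infty)]$.

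\emph{Step 2: absence of atoms in case (I).} Let $\omega(\tau)^2=\int_\tau^\infty g^2du>0$. By \eqref{key},
\[
M\phi(\infty)=M\phi(\tau)+\omega(\tau)X_\tau+Y_\tau,\qquad\E\|Y_\tau\|\le C\big(g(\tau)+\omega(\tau)^2\big).
\]
Here $X_\tau=\omega(\tau)^{-1}\int_\tau^\infty gQD\,dB$ is independent of $\cF_\tau$ and has a fixed nondegenerate Gaussian law on $H$. For $z\in H$ and $0<\epsilon<1$, separating the event $\{\|Y_\tau\|>\epsilon\omega(\tau)\}$ gives
\[
\PP\{\phi(\infty)=z\}\le C\epsilon+\frac C\epsilon\Big(\frac{g(\tau)}{\omega(\tau)}+\omega(\tau)\Big).
\]
We have $\liminf g/\omega=0$. Otherwise $\omega$ would decay exponentially, and so would $g(\tau+1)\le\omega(\tau)$, contradicting $\int g\,d\tau=\infty$. Let $\tau\to\infty$ along a suitable sequence, and then let $\epsilon\to0$. This shows that $\phi(\infty)$ has no atoms. Neither has $\Phi$, since $H\cap\mathbb Z^N$ is countable.

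\emph{Step 3: comparison with the frozen system.} We compare the two systems on windows of fixed length, as is customary for slowly adapted Markov chains \cite{RR07}. Let $f$ be bounded and Lipschitz, and fix $T$. On $[\tau,\tau+T]$ define $\hat q$ by $\hat q(\tau)=q(\tau)$ and $d\hat q=\bar g\hat q\,du+Q\,dJ$, using the jumps of the true system. Then $q-\hat q$ is continuous and has derivative $\bar g(q-\hat q)+(g-\bar g)q$. By \eqref{momeq},
\[
\E\Big[\sup_{[\tau,\tau+T]}\|q-\hat q\|^2\Bigm|\cF_\tau\Big]\le C_T(g(\tau)-\bar g)^2(1+\|\xi(\tau)\|^2).
\]
The pair $(\hat q,v)$ solves the frozen system with the additional drift $b=(g-\bar g)v-\cL(q-\hat q)$ in the equation for $v$, and $b_i=0$ for $i\notin\Vp$. The comparison inequality \eqref{cmp} in the Appendix, the Lipschitz property of $f$ and \eqref{ergeq} now give
\begin{equation}\label{track}
\big|\E[f(Z(\tau+T))\mid\cF_\tau]-\pi_{[q(\tau)]}(f)\big|\le\big(C_T(g(\tau)-\bar g)+Ce^{-c_0T}\big)(1+\|\xi(\tau)\|^2),
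\end{equation}
where $C$ does not depend on $T$. By Step 1 and Lemma \ref{erg}, $\pi_{[q(\tau)]}(f)\to\pi_\Phi(f)$ a.s. Take expectations, let $\tau\to\infty$, and then let $T\to\infty$. This proves the first limit in \eqref{lim} for such $f$.

\emph{Step 4: time averages.} For a test function $F$, put $\zeta(u)=F(Z(u+T))-\E[F(Z(u+T))\mid\cF_u]$. These variables have bounded second moments, and $\E\zeta(u)\zeta(u')=0$ if $|u-u'|\ge T$. Hence $\E(\int_0^\tau\zeta\,du)^2\le C_T\tau$, and the Borel--Cantelli lemma gives
\begin{equation}\label{avg}
m^{-2}\int_0^{m^2}\zeta(u)\,du\to0\quad\text{a.s. as the integer }m\to\infty.
\end{equation}
First take $F=\|\xi\|^p$, with $T$ so large that $C_pe^{-\mu T}\le1/2$. By \eqref{momeq} and \eqref{avg},
\[
\int_T^{m^2+T}\|\xi\|^pdu\le C_pm^2+\frac12\int_0^{m^2}\|\xi\|^pdu+o(m^2).
\]
By monotonicity of the integral between consecutive squares,
\begin{equation}\label{avgmom}
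\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\|\xi\|^pdu\le2C_p\quad\text{a.s.}
\end{equation}
Next take $F=f$ bounded and Lipschitz. Then $\zeta$ is bounded, so \eqref{avg} extends from squares to all times. By \eqref{track} and \eqref{avgmom}, every limit point of the time average of $f$ is a.s. within $Ce^{-c_0T}$ of $\pi_\Phi(f)$. Letting $T\to\infty$ through the integers proves the second limit in \eqref{lim} for such $f$.

Finally, let $f$ be any test function. There is $p$ such that, for each $\epsilon>0$, some bounded Lipschitz $f_\epsilon$ satisfies $|f-f_\epsilon|\le\epsilon(1+\|\xi\|^p)$. Hence \eqref{momeq}, \eqref{avgmom} and the moment bounds for $\pi_\theta$ extend \eqref{lim} to $f$. The choice $f=|\xi_i-\xi_j|^p$ gives \eqref{const}, and the limit is positive by Theorem \ref{th1}(b). In case (II) there is only one measure $\pi_\theta$. $\hfill\blacksquare$

For one exponent in the range of \cite{LDL}, the phase is explicit.

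\begin{corollary}\label{twothirds}
In Theorem \ref{th2}, let $a$ be the power gain with $\gamma=2/3$. Then $\Phi$ is the class of the Gaussian vector
\[
\big(I+g(0)M^{-1}\big)\frac{\delta(0)}{h(0)}+M^{-1}QD\int_0^\infty g\,dB .
\]
\end{corollary}
{\bf Proof}. Here $g=1/(\tau+3ct_0^{1/3})$, so $dg+g^2d\tau=0$. Integrate \eqref{key} and use $\phi(0)=\xi(0)=\delta(0)/h(0)$. $\hfill\blacksquare$

\subsection{Accuracy analysis}
We give two ways to reach the rate $t^{-p/2}$. The first uses a lower bound on $\lambda$. The second applies the averaging idea of \cite{PJ92,Yin13} to the samples. It uses the locally computable outputs $\bar x_i(t)=t^{-1}\int_0^t\tilde x_i\,ds$ and needs no knowledge of the graph.

\begin{corollary}\label{acc}
Assume the hypotheses of Theorem \ref{th1}(b), and let $p\ge1$.

(a) If $\int_0^\infty a^2dt<\infty$, there is a Gaussian variable $x_\infty$ with mean $r^Tx(0)$ and variance $\|Sr\|^2\int_0^\infty a^2dt$ such that
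\[
\E|x_i(t)-x_\infty|^p=O\Big(\Big(a(t)+\int_t^\infty a^2ds\Big)^{p/2}\Big).
\]
For the power gain with $\gamma=1$ and $2c\lambda>1$, this is $O(t^{-p/2})$.

(b) If $ta(t)\to\infty$, then $\sqrt t\,Q\bar x(t)-M^{-1}QSw(t)/\sqrt t\to0$ in $L^p$.
\end{corollary}
{\bf Proof}. For (a), use $r^Tx(t)=r^Tx(0)+\int_0^tar^TS\,dw$ and $x_i-r^Tx=\delta_i-r^T\delta$. For (b), divide the equation for $\delta$ by $a$ and integrate by parts:
\[
tMQ\bar x(t)=QSw(t)-\frac{\delta(t)}{a(t)}+\frac{\delta(0)}{a(0)}+\int_{(0,t]}\delta\,d(1/a).
\]
Since $\|\delta\|_{L^p}\le C\sqrt a$, the last three terms are $O(a(t)^{-1/2})=o(\sqrt t)$ in $L^p$. $\hfill\blacksquare$

The constants in these upper bounds grow polynomially in $\|x(0)\|$, so the bounds persist for Gaussian initial states. We compare them with the following class, which permits nonlinear and centralized control and arbitrary triggering.

\begin{definition}
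Let $\mathcal Z_t$ be generated by a random seed, independent of $x(0)$ and the noise, and by the signals $(x_j(0)-x_i(0))s+\sigma_{ji}w_{ji}(s)$ for $s\le t$ and $(j,i)\in\mathcal E$. A scheme is \emph{relative} if $x(t)-x(0)$ and $\tilde x(t)-x(0)$ are $\mathcal Z_t$-measurable, and $\tilde x_i$ changes only at events of agent $i$.
\end{definition}

These signals differ from $\int(\tilde y_{ji}-\tilde x_i)ds$ by integrals of past displacements. So a causal, pathwise well-posed scheme is relative if it uses only displacements and the differences $\tilde y_{ji}-\tilde x_i$. This includes \eqref{ui}--\eqref{trig}, with either $x$ or $\bar x$ as output. Schemes that exploit a common origin, such as a shared quantizer, are not included. Put
\[
\cL_\sigma=\sum_{(j,i)\in\mathcal E}\sigma_{ji}^{-2}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T,\qquad
\mathcal R_{ij}=(\mathbf e_i-\mathbf e_j)^T\cL_\sigma^{\dagger}(\mathbf e_i-\mathbf e_j),
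\]
where $\dagger$ denotes the pseudoinverse. The next theorem transfers the effective resistance bound for estimation from relative measurements \cite{BH07} to closed-loop consensus.

\begin{theorem}\label{th3}
Let Assumption \ref{as1} hold, and let $x(0)\sim\mathcal N(0,\varsigma^2I)$, $\varsigma>0$, be independent of the noise. For every relative scheme, $i\ne j$ and $p\ge1$,
\[
\liminf_{t\to\infty}t^{p/2}\,\E|x_i(t)-x_j(t)|^p\ge\mathcal R_{ij}^{p/2}\,\E|\mathcal N(0,1)|^p>0.
\]
If $\mathcal G$ is a directed tree, the output $\bar x$ of Corollary \ref{acc}(b) attains this constant.
\end{theorem}
{\bf Proof}. Given $\mathcal Z_t$, the vector $x(0)$ is Gaussian with covariance $(\varsigma^{-2}I+t\cL_\sigma)^{-1}$. The kernel of $\cL_\sigma$ is $\mathbb R\mathbf 1$. Hence both $x_i(t)-x_j(t)$ and $\tilde x_i(t)-\tilde x_j(t)$ are conditionally Gaussian with variance
\begin{equation}\label{post}
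V_{ij}(t)=(\mathbf e_i-\mathbf e_j)^T(\varsigma^{-2}I+t\cL_\sigma)^{-1}(\mathbf e_i-\mathbf e_j)\sim\mathcal R_{ij}/t .
\end{equation}
For a given variance, a Gaussian absolute moment is smallest at mean zero. This proves the bound. On a directed tree, $z=M^{-1}QSw$ satisfies $z_i-z_j=\sigma_{ji}w_{ji}$ on every edge $(j,i)$. For any pair $i,j$, the variance of $(z_i-z_j)/\sqrt t$ is therefore the sum of the squared noise intensities along the path joining them, which is $\mathcal R_{ij}$. $\hfill\blacksquare$

\subsection{Zeno behavior analysis}
We have seen that events never accumulate in finite time. We now count them and show that, for power gains, the gaps between them tend to infinity.

\begin{theorem}\label{th4}
Let Assumptions \ref{as1} and \ref{as3} hold and let $i\in\Vp$. Then $n_i(t)/A(t)\to\nu_i(\Phi)$ a.s., where
\[
\nu_i(\theta)=D_i^2+2\pi_\theta\big(\bar gv_i^2-v_i(\cL q)_i\big)>0 .
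\]
Moreover, there is a constant $\ell>0$ such that a.s., for all large $k$,
\[
t_{k+1,i}-t_{k,i}\ge\frac{\ell}{a(t_{k,i})\log A(t_{k,i})}.
\]
\end{theorem}
{\bf Proof}. Each event lowers $v_i^2$ from $1$ to $0$. With $\tau=A(t)$, It\^o's formula gives
\begin{equation}\label{ito}
n_i(t)=v_i^2(0)-v_i^2(\tau)+\int_0^\tau\big(D_i^2+2gv_i^2-2v_i(\cL q)_i\big)du+2D_i\int_0^\tau v_i\,dB_i .
\end{equation}
The martingale is $o(\tau)$ a.s., so the limit follows from \eqref{lim}. Applied to the stationary frozen system, the same identity shows that $\nu_i(\theta)$ is its mean number of jumps of agent $i$ per unit time. This is positive by Lemma \ref{erg}.

The probability that $D_iB_i$ oscillates by more than $1/2$ on some subinterval of $[m,m+2]$ of length $\ell/\log m$ is $O(m^{-c_0/\ell}\log m)$. This is summable over $m$ if $\ell$ is small. By Lemma \ref{mom}, the drift of $v_i$ contributes $o(1)$ on such a subinterval. So a.s., for large $\tau$, $v_i$ cannot travel from $0$ to $\pm1$ within $[\tau,\tau+\ell/\log\tau]$. It remains to use $A(t_{k+1,i})-A(t_{k,i})\le a(t_{k,i})(t_{k+1,i}-t_{k,i})$. $\hfill\blacksquare$

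For the power gains in Assumption \ref{as3}, the number of events thus has order $t^{1-\gamma}$ if $\gamma<1$ and $\log t$ if $\gamma=1$. The latter order is optimal in the following sense.

\begin{corollary}\label{count}
In the setting of Theorem \ref{th3}, suppose a relative scheme satisfies $\E|\tilde x_i(t)-\tilde x_j(t)|^2=O(1/t)$ for some $i\ne j$. Then $\liminf_{t\to\infty}\E[n_i(t)+n_j(t)]/\log t>0$. The scheme \eqref{ui}--\eqref{trig} with $a=c/(t+t_0)$, $2c\lambda>1$ and $h=\kappa\sqrt a$ satisfies the hypothesis for all pairs, with $O(\log t)$ expected events.
\end{corollary}
{\bf Proof}. Write $z=\tilde x_i-\tilde x_j$, and suppose $\E z(t)^2\le C_1/t$ for large $t$. For $k>1$ put $\epsilon=2\sqrt{C_1/(kt)}$. If neither agent has an event in $(t,kt]$, then $z(t)=z(kt)$. By Chebyshev's inequality and \eqref{post}, this has probability at most
\[
\PP\{|z(kt)|>\epsilon\}+\PP\{|z(t)|\le\epsilon\}\le\frac14+\frac{2\epsilon}{\sqrt{2\pi V_{ij}(t)}}.
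\]
For a large fixed $k$, the right side is at most $1/2$ for all large $t$. Summing over the intervals $(k^m,k^{m+1}]$ gives the lower bound. The last claim follows from Theorem \ref{th1}(b), $|\tilde x_i-x_i|\le h$, \eqref{ito} and \eqref{momeq}. $\hfill\blacksquare$

\subsection{Privacy analysis}
The noise in \cite{LDL} is intended to hide the initial states, although no formal guarantee is stated there. The cancellation behind Corollary \ref{twothirds} shows that it can fail to do so, however strong the noise is.

\begin{corollary}\label{priv}
Let $a$ be the power gain with $\gamma=2/3$ and let $h=\kappa\sqrt a$. Let $i\in\Vp$ have an outgoing edge $(i,k)$, and suppose that
\[
\alpha:=\big(1+g(0)/l_{ii}\big)(\vartheta-\vartheta')/h(0)\notin\mathbb Z .
\]
An observer who knows the design and records, for all time, the noisy signals on $(i,k)$ and on the edges into $i$ can decide between $x_i(0)=\vartheta$ and $x_i(0)=\vartheta'$ with error probability zero. Hence this record is not $(\epsilon_0,\delta_0)$-differentially private in $x_i(0)$ for any $\epsilon_0<\infty$, $\delta_0<1$ and positive adjacency radius.
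\end{corollary}
{\bf Proof}. The observer feeds the recorded inputs of agent $i$ into two copies of \eqref{ui}--\eqref{trig}, started at $\vartheta$ and $\vartheta'$. Call their states $z,z'$ and their samples $\tilde z,\tilde z'$. Put $\Delta=(z-z')/h$ and $\tilde\Delta=(\tilde z-\tilde z')/h$. The inputs cancel, so
\[
d\Delta=(g\Delta-l_{ii}\tilde\Delta)\,d\tau,\qquad d\tilde\Delta=g\tilde\Delta\,d\tau+\text{integer jumps}.
\]
Since $|\Delta-\tilde\Delta|\le2$ and $g\to0$, the function $\Delta$ is bounded. Since $dg=-g^2d\tau$, the quantity $\tilde\Delta+g\Delta/l_{ii}$ changes only by integer jumps, and it starts at $\alpha$. Thus ${\rm dist}(\tilde\Delta,\mathbb Z)\to{\rm dist}(\alpha,\mathbb Z)>0$, and
\[
U(t):=\int_0^t(\tilde z-\tilde z')^2ds=\kappa^2\int_0^{A(t)}\tilde\Delta^2d\tau\to\infty .
\]
The observer computes $U(t)^{-1}\int_0^t(\tilde z-\tilde z')(\tilde y_{ik}-\tilde z')\,ds$. The noise in this integral is a continuous local martingale with quadratic variation $\sigma_{ik}^2U$, so it is $o(U)$ a.s. The statistic therefore tends to $1$ if $\tilde x_i=\tilde z$ and to $0$ if $\tilde x_i=\tilde z'$. The two laws of the record are thus mutually singular, and $\alpha\notin\mathbb Z$ holds for all small $\vartheta-\vartheta'\ne0$. $\hfill\blacksquare$

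\section{Example}\label{Ex}
We illustrate the results with a network that can be solved in closed form. Let $N=2$ with the single edge $(1,2)$, $a_{21}=1$ and $\sigma_{21}=\sigma$. Take $a(t)=(1+t)^{-2/3}$ and $\kappa=1$, as allowed in \cite{LDL}, and put $\rho=\sigma^{-2}$. We identify $q,v,\xi$ with their second coordinates.

In the frozen system, $q\in\theta+\mathbb Z$, and between jumps $v$ is a Brownian motion with drift $-q$ and variance $1/\rho$ per unit time. Started at $0$, it leaves $(-1,1)$ at $\pm1$ with probability $e^{\mp\rho q}/(2\cosh\rho q)$. Its mean occupation density before exit is
\[
\frac{e^{-\rho qv}\sinh(\rho q(1-|v|))}{q\cosh\rho q},
\]
extended by continuity to $q=0$. The successive values of $q$ form a birth--death chain, which satisfies detailed balance with the weights $e^{-\rho q^2}\cosh\rho q$. Multiplying these weights by the occupation densities gives
\[
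\pi_\theta(\{q\}\times dv)=\frac{e^{-\rho q(q+v)}\sinh(\rho q(1-|v|))}{q\,\Xi_\theta}\,dv,\qquad
\Xi_\theta=\sum_{q\in\theta+\mathbb Z}e^{-\rho q^2}\frac{\sinh\rho q}{q},
\]
\[
\nu_2(\theta)=\frac1{\Xi_\theta}\sum_{q\in\theta+\mathbb Z}e^{-\rho q^2}\cosh\rho q .
\]

Let $\sigma\to0$. For $\theta=0$, the mass concentrates on $q=0$, where $\xi$ has the triangular density on $(-1,1)$. For $\theta=1/2$, it concentrates on $q=\pm1/2$, and $\xi$ becomes uniform on $(-1/2,1/2)$. The terms with $|q|\ge1$ have weight at most $e^{-\rho|q|(|q|-1)}$, while $\Xi_\theta\to\infty$ in both cases. Hence
\[
\pi_0(\xi^2)\to\tfrac16,\qquad\pi_{1/2}(\xi^2)\to\tfrac1{12},\qquad\nu_2(0)\to0,\qquad\nu_2(\tfrac12)\to\tfrac12 .
\]
So for every sufficiently small $\sigma$, neither $\pi_\theta(\xi^2)$ nor $\nu_2(\theta)$ is constant in $\theta$. This has two consequences.

First, $g(0)=1/3$, and Corollary \ref{twothirds} shows that $\Phi$ has the law $\mathcal N(\frac43(x_2(0)-x_1(0)),\sigma^2/3)$ modulo $1$. No Fourier coefficient of this law vanishes. Therefore
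\[
\lim_{t\to\infty}t^{2/3}\,\E|x_2(t)-x_1(t)|^2=\E\,\pi_\Phi(\xi^2)
\]
is a \emph{nonconstant periodic function} of $x_2(0)-x_1(0)$. Without triggering, the limit is $\sigma^2/2$ for every initial state.

Second, $\nu_2$ is real analytic and nonconstant, so its level sets on the circle are finite. Hence the a.s. limit $3\nu_2(\Phi)$ of $n_2(t)/t^{1/3}$ has no atoms. Two independent runs from the same initial state a.s. have different asymptotic event rates.

\section{Conclusion}\label{Con}
For the scheme of \cite{LDL}, we have characterized consensus for nonincreasing gains and thresholds. Under Assumption \ref{as3}, we have found the limit law, the moment constants and the event rates. For power gains they are governed by a random phase when $\gamma<1$. When $\gamma=1$ and $2c\lambda>1$ they are deterministic, and the orders are optimal in the sense of Theorem \ref{th3} and Corollary \ref{count}. The limit theorem does not cover nonsmooth gains, gains such as $(\log t)/t$ that lie between cases (I) and (II), or thresholds much larger than $\sqrt a$. The loss of privacy is proved only for $\gamma=2/3$.

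\section*{Appendix}
\subsection*{Proof of Lemma \ref{mom}}
Substituting $q=\xi-Qv$ in \eqref{xi} gives
\[
d\xi=\big(-(M-gI)\xi+MQv\big)d\tau+QD\,dB .
\]
Since $g\downarrow\bar g<\lambda$, the transition matrix of $-(M-gI)$ over any interval of length $u$ has norm at most $Ce^{-\mu u}$ for some $\mu>0$. Thus $\xi(\tau+u)$ is the sum of three terms. The first has norm at most $Ce^{-\mu u}\|\xi(\tau)\|$. The second is bounded by a constant, because $v$ is bounded. The third is a centered Gaussian vector with bounded covariance, independent of $\cF_\tau$. This proves \eqref{momeq}, and the argument applies equally with $g=\bar g$.

For integers $m$, Gronwall's inequality gives
\[
\sup_{[m,m+1]}\|\xi\|\le C\Big(1+\|\xi(m)\|+\sup_{0\le u\le1}\|B(m+u)-B(m)\|\Big).
\]
The right side has Gaussian tails uniformly in $m$. The Borel--Cantelli lemma gives the a.s. bound. $\hfill\blacksquare$

\subsection*{Proof of Lemma \ref{erg}}
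\emph{Two tools.} The first is Harris' theorem in the form of \cite[Theorems 1.2 and 1.3]{HM11}. Suppose a Markov kernel $P$ and a function $V\ge0$ satisfy $PV\le V/2+K$. Suppose also that $P(z,\cdot)\ge\alpha\eta$ on $\{V\le R\}$, for some $R>4K$, $\alpha>0$ and probability measure $\eta$. Then $P$ has a unique invariant probability measure $\pi$, and $\|P^m(z,\cdot)-\pi\|_{TV}\le C(1+V(z))e^{-c_0m}$, where $C$ and $c_0$ depend only on $K,R,\alpha$.

The second is F\"ollmer's entropy bound \cite[Proposition 1]{Lehec}. For adapted $\beta$, the relative entropy of the law of $B+\int\beta\,du$ with respect to Wiener measure is at most $\frac12\E\int\|\beta\|^2du$. Suppose $\hat Z$ solves the frozen system on $[\tau,\tau+T]$ with an additional adapted drift $b$ in the equation for $v$, where $b_i=0$ for $i\notin\Vp$. Then $b=D\beta$ with $\|\beta\|\le C\|b\|$, and $\hat Z$ is the pathwise solution of the frozen system driven by $B+\int\beta\,du$. Pinsker's inequality, applied conditionally on $\cF_\tau$, gives
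\begin{equation}\label{cmp}
\big|\E[f(\hat Z(\tau+T))\mid\cF_\tau]-P_Tf(\hat Z(\tau))\big|\le C\|f\|_\infty\Big(\E\Big[\int_\tau^{\tau+T}\|b\|^2du\Bigm|\cF_\tau\Big]\Big)^{1/2}.
\end{equation}

By Lemma \ref{mom}, there is $T_0$ such that $V=\|\xi\|^2$ satisfies $P_{T_0}V\le V/2+K$. We prove the minorization on $\{[q]=\theta,\ \|q\|\le L\}$ for arbitrary $L$, with $\alpha$ independent of $\theta$.

\emph{Minorization without drift.} First remove the drift of $v$, so that $v=v(0)+DB-J$. Its coordinates are independent, and
\[
q(T_0)=e^{\bar gT_0}Q\big(q(0)+X\big),\qquad X_i=\int_0^{T_0}e^{-\bar gu}\,dJ_i(u).
\]
Let $\chi$ be counting measure on $\mathbb Z$ if $\bar g=0$, and Lebesgue measure otherwise. We claim that there are $n$ and $\alpha_1>0$ with the following property, for all $i\in\Vp$ and all $v_i(0)$. Restricted to paths on which $v_i$ has between $1$ and $n$ jumps, the law of $(X_i,v_i(T_0))$ dominates $\alpha_1\,\chi\otimes{\rm Leb}$ on $[-L-1,L+1]\times[-\frac12,\frac12]$.

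Indeed, the first jump occurs before $T_0/3$ whenever $|D_iB_i(T_0/3)|>2$, and it contributes at most $1$ in modulus to $X_i$. Condition on its time and sign. The later signs are fair and independent of the gaps. The gaps are independent, with a common continuous positive density on $(0,\infty)$. The density of Brownian motion started at $0$ and killed at $\pm1$ is bounded below on $[-\frac12,\frac12]$ for durations in $[T_0/3,T_0]$. Now let $|z|\le L+2$, with $z$ an integer if $\bar g=0$. We can write
\[
z=\sum_{k=1}^{l}\pm e^{-\bar gu_k},\qquad l\ge1,\qquad T_0/3<u_1<\dots<u_l<2T_0/3 .
\]
This is clear for $\bar g=0$. For $\bar g>0$, write $z$ as a sum of small nonzero numbers and each of these as a difference of two terms. Consider the paths whose remaining jumps are exactly $l$ in number and have these signs. The joint density of their jump times and $v_i(T_0)$ is bounded below on a neighborhood of $(u_1,\dots,u_l)$ times $[-\frac12,\frac12]$, uniformly in the time of the first jump. If $\bar g=0$, integrate over the jump times. If $\bar g>0$, the sum has nonzero derivative in $u_1$, so a change of variables gives a density bounded below near $z$. Finitely many $z$, or finitely many such neighborhoods, suffice. This proves the claim.

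Now restrict $q_i(0)+X_i$ to $[0,1)$ for each $i\in\Vp$. If $\bar g=0$, this fixes $q(0)+X$ at a point that depends only on $\theta$. If $\bar g>0$, it leaves Lebesgue measure on a unit cube. So, on paths with at most $Nn$ jumps, the law of $Z(T_0)$ dominates $\alpha_1^{|\Vp|}\eta_\theta$, where the probability measure $\eta_\theta$ depends only on $\theta$.

\emph{Restoring the drift.} Put $\beta_i=(\bar gv-\cL q)_i/D_i$ for $i\in\Vp$. These processes are bounded on $[0,T_0]$ up to the $(Nn+1)$-th jump. By Girsanov's theorem, stopped at that jump, the frozen law has density
\[
\exp\sum_{i\in\Vp}\Big(\int_0^{T_0}\beta_i\,dB_i-\frac12\int_0^{T_0}\beta_i^2\,du\Big)
\]
with respect to the driftless law on paths with at most $Nn$ jumps. On these paths $B_i=(v_i-v_i(0)+J_i)/D_i$ is bounded, and $\beta_i-\bar gB_i$ is bounded in size and in total variation. It\^o's formula for $B_i^2$ and integration by parts then bound the exponent by a deterministic constant. This proves the minorization. Since $L$ is arbitrary, it also proves that every $i\in\Vp$ jumps with positive probability from every state.

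\emph{Conclusion.} Harris' theorem gives a unique invariant measure $\pi_\theta$ for $P_{T_0}$ on $\{[q]=\theta\}$, with constants independent of $\theta$. For each $u$, the measure $\pi_\theta P_u$ is also $P_{T_0}$-invariant, so it equals $\pi_\theta$. Since $P_u$ contracts total variation, \eqref{ergeq} holds for all $T$. The uniform moment bounds follow from \eqref{momeq} and \eqref{ergeq} by truncation.

Continuity needs a proof only in case (I). Start the frozen system at $(q',0)$ and add the constant $q-q'$ to its first component. The result solves the frozen system from $(q,0)$ with the additional drift $\cL(q-q')$. For bounded Lipschitz $f$ and $q,q'$ in a bounded set, \eqref{cmp} and \eqref{ergeq} give
\[
|\pi_{[q]}(f)-\pi_{[q']}(f)|\le Ce^{-c_0T}+C(1+\sqrt T)\|q-q'\| .
\]
Let $q'\to q$ and then $T\to\infty$. The uniform moment bounds extend the continuity to all test functions. $\hfill\blacksquare$

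\end{document}
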